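\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Stochastic ADMM for AITV-Regularized Ptychography:\\ An Exact Convergence Criterion and\\ an Unconditionally Convergent Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ptychography regularized by the weighted difference of anisotropic and isotropic total variation (AITV) is a large nonconvex and nonsmooth problem. Bui and Di proposed a mini-batch ADMM for it and showed that one accumulation point is a KKT point, assuming unbiased gradient estimators, bounded iterates, and square-summable multiplier increments. We strengthen this theorem in two ways. For bounded runs of the unchanged algorithm, all primal accumulation points are stationary if and only if the multiplier increments tend to zero. If the increments are $p$-summable for some $p\ge2$ and the step sizes are of order $t^{-\gamma}$ with $1-\frac1{2p}<\gamma\le1$, the whole primal sequence converges. Boundedness is automatic for a known probe that illuminates every pixel. We then add box constraints, a growing penalty and, for Poisson data, a restart test. The resulting algorithm needs no assumption on its iterates: for every batch size, its primal sequence converges almost surely to a KKT point of the unsmoothed model. Two counterexamples show why the original algorithm has to be changed.
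\end{abstract}

\section{Introduction}

Ptychography recovers a complex-valued specimen from the diffraction intensities recorded as a localized beam, the probe, visits overlapping positions. The problem is nonblind if the probe is known and blind otherwise. Large experiments have many scans, which favors algorithms that use only a few of them per iteration. The ptychographical iterative engine (PIE) \cite{RF} is the classical example.

Convergence is best understood when the data term is smooth. For blind ptychography, results exist for proximal alternating minimization \cite{HLST}, for the alternating direction method of multipliers (ADMM) \cite{CEM}, and for stochastic gradient methods \cite{Mel}. Noisy data call for a nonsmooth regularizer such as total variation, and the ADMM analysis in \cite{CLDM} for that case gives subsequential convergence under assumptions on the iterates.

Bui and Di \cite{BD} combined the Gaussian and Poisson data terms with the nonconvex AITV regularizer \cite{Lou} and designed a mini-batch ADMM for the resulting model. Their main theorem \cite[Theorem 3.5]{BD} concerns step sizes that are square summable but not summable. It assumes that the gradient estimators are unbiased with controlled second moments, that the probe and object iterates are bounded, and that the multipliers $\Omega^t$ satisfy
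\begin{equation}\label{eq:l2}
\textstyle\sum_t\|\Omega^{t+1}-\Omega^t\|^2<\infty .
\end{equation}
It concludes that some subsequence converges almost surely (a.s.) to a Karush--Kuhn--Tucker (KKT) point. They leave two problems open: to weaken these assumptions, and to find a globally convergent algorithm for the model with box constraints.

General results on nonconvex splitting do not cover this model. The theory in \cite{WYZ} needs a range condition that the discrete gradient violates, and the stochastic ADMM of \cite{BLZ} uses variance reduction on a smooth data term. Lin, Yang, Chen and Ma \cite{LYCM} recently proved whole-sequence convergence of deterministic ADMM without surjectivity. They require a linear coupling, a weakly convex regularizer, a large penalty and a subtransversality condition. Tao \cite{Tao} proved whole-sequence convergence of a deterministic smoothing method for a convex function composed with a linear map. Bounded subgradient sequences of semialgebraic functions with steps of order $1/t$ also converge \cite{LS,CS}, to Clarke critical points. In the present model the blind coupling is bilinear and the sampling variance need not vanish. Moreover, neither AITV with a positive weight nor the two data terms are weakly convex.

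In this work, we address both open problems.
\begin{itemize}
\item For the algorithm of \cite{BD}, Theorem \ref{thm:F} replaces \eqref{eq:l2} by the necessary and sufficient condition $\Omega^{t+1}-\Omega^t\to0$, and it treats every primal accumulation point. Under \eqref{eq:l2} and steps of order $t^{-\gamma}$ with $\frac34<\gamma\le1$, it gives convergence of the whole primal sequence.
\item For a box-constrained variant with the same order of cost per iteration, Theorem \ref{thm:G} gives a.s.\ convergence of the whole primal sequence to a KKT point. It assumes nothing about the iterates, the overlap or the batch size, and \eqref{eq:l2} is one of its conclusions.
\item Without constraints, every KKT point of the blind model has zero AITV. With fixed penalties, there is a $2\times2$ instance on which no accumulation point is a KKT point, whatever the penalties are.
\end{itemize}

Several ideas are borrowed. The Moreau envelope as a potential for stochastic methods is due to Davis and Drusvyatskiy \cite{DD}, and potentials with an exponentially averaged iterate appear in Zhang and Luo \cite{ZL}. The weighted summability conditions follow Tadi\'c \cite{Tad}. Lifting a small parameter to a power before applying the {\L}ojasiewicz inequality is a device of Tao \cite{Tao}, which we apply to the constraint residual. Growing penalties with shorter dual steps appear in \cite{Sahin,Yuan}, and restarts are a standard way to stabilize stochastic approximation \cite{AMP}.

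Section \ref{sec:model} gives the model and the algorithm. Section \ref{sec:conv} states the convergence results, Section \ref{sec:ex} presents the counterexamples, and Section \ref{sec:end} concludes.

\section{Mathematical Model}\label{sec:model}

Complex spaces carry the real inner product $\ip{a}{a'}=\operatorname{Re}(a^*a')$, to which all gradients and adjoints refer. The product $\circ$, the modulus, roots, logarithms and quotients of vectors are elementwise. We write $\hat\partial$ and $\partial$ for the Fr\'echet and limiting subdifferentials \cite{RW}. For a closed convex set $\cC$, the projection is $\Pi_\cC$ and the normal cone is $\mathcal N_\cC$.

Let $z\in\mathbb C^{n^2}$ be the object, $\omega\in\mathbb C^{m^2}$ the probe, and $\mathcal F$ the unitary discrete Fourier transform. The matrix $S_j$ extracts the $j$th window, $j=1,\dots,N$. The set $N_i$ of windows containing pixel $i$ is nonempty. The data $d_j\ge0$ are noisy versions of $|\mathcal F(\omega\circ S_jz)|^2$. The fidelity is the amplitude Gaussian metric (AGM) or the intensity Poisson metric (IPM):
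\[
g_j(u_j)=\begin{cases}\frac12\big\||u_j|-\sqrt{d_j}\big\|^2,&\text{AGM},\\[2pt]
\frac12\ip{|u_j|^2-d_j\circ\log|u_j|^2}{\mathbf 1}+\text{const},&\text{IPM}.\end{cases}
\]
Here $0\log0=0$, and the constant makes $\min g_j=0$. For IPM, the sublevel sets of $g_j$ are compact and $g_j$ is analytic near them.

\subsection{AITV model}

The entry $(\nabla z)_i\in\mathbb C^2$ consists of the differences between pixel $i$ and its left and upper neighbors, with periodic boundary conditions. For $\lambda>0$ and $\alpha\in[0,1]$, the AITV term is $g_0(\nabla z)$, where
\[
g_0(v)=\lambda\sum_{i=1}^{n^2}\big(\|v_i\|_1-\alpha\|v_i\|_2\big).
\]
The function $g_0$ is nonnegative, Lipschitz and positively homogeneous. Put $x=(\omega,z)$ in the blind case and $x=z$ in the nonblind case. Let $\cA_0(x)=\nabla z$ and $\cA_j(x)=\mathcal F(\omega\circ S_jz)$ for $j\ge1$. With $\cA=(\cA_0,\dots,\cA_N)$ and $g(u)=\sum_{j=0}^Ng_j(u_j)$, the model is
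\begin{equation}\label{eq:model}
\min_{x\in\cC}F(x):=g(\cA(x)),\qquad \cC=\{x:\|\omega\|_\infty\le R_\omega,\ \|z\|_\infty\le R_z\}.
\end{equation}
The radii lie in $(0,\infty]$, and a known probe is not constrained. Infinite radii give the model of \cite{BD}.

Given penalties $\beta_1,\beta_2>0$, set $\sigma_0=\beta_2$ and $\sigma_j=\beta_1$ for $j\ge1$. For a factor $\mu\ge1$, the augmented Lagrangian of the splitting $u=\cA(x)$ is $\cL_\mu=\sum_{j=0}^N\cL_\mu^{(j)}$, where
\[
\cL_\mu^{(j)}(u_j,x,\Omega_j)=g_j(u_j)+\ip{\Omega_j}{u_j-\cA_j(x)}+\frac{\mu\sigma_j}2\|u_j-\cA_j(x)\|^2 .
\]
The variables $v,y,\Lambda_j$ of \cite{BD} are our $u_0,\Omega_0,\Omega_j$. We write $Z=(u,x)$. Iteration $t$ uses a factor $\mu_t$ and a batch $n^t\subset\{1,\dots,N\}$ of size $b\ge1$, drawn uniformly and independently of the past.

\subsubsection{$u$-subproblem}
Put $a_j^t=\cA_j(x^t)$. For every $j$, let $\hat u_j^t$ minimize $\cL^{(j)}_{\mu_t}(\cdot,x^t,\Omega_j^t)$, with ties broken by a fixed Borel rule, and let
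\begin{equation}\label{eq:q}
q_j^t=\mu_t\sigma_j(a_j^t-\hat u_j^t)-\Omega_j^t .
\end{equation}
These vectors are determined before $n^t$ is drawn, although the algorithm computes $\hat u_j^t$ only for $j\in n^t\cup\{0\}$. Minimality means that
\begin{equation}\label{eq:prox}
g_j(u_j)\ge g_j(\hat u_j^t)+\ip{q_j^t}{u_j-\hat u_j^t}-\frac{\mu_t\sigma_j}2\|u_j-\hat u_j^t\|^2\quad\text{for all }u_j .
\end{equation}
Thus $q_j^t\in\hat\partial g_j(\hat u_j^t)$, and $\|q_0^t\|$ is at most the Lipschitz constant of $g_0$.

A closed form for $\hat u_0^t$ is given in \cite[Lemma 2.1]{BD}. For $j\ge1$, write $B=\mu_t\beta_1$ and $c=a_j^t-\Omega_j^t/B$. Then $\hat u_j^t$ has the phase of $c$ where $c\ne0$, and its modulus is \cite[(13)]{BD}
\[
\frac{\sqrt{d_j}+B|c|}{1+B}\quad\text{(AGM)},\qquad
\frac{B|c|+\sqrt{B^2|c|^2+4(1+B)d_j}}{2(1+B)}\quad\text{(IPM)}.
\]
In both cases
\begin{equation}\label{eq:lower}
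|\hat u_j^t|\ge\sqrt{d_j}/(1+\mu_t\beta_1).
\end{equation}
So $g_j$ is differentiable at $\hat u_j^t$, and $q_j^t=\hat u_j^t-\psi_j^t$. Here $\psi_j^t=\sqrt{d_j}\circ\sgn\hat u_j^t$ for AGM and $\psi_j^t=d_j/\overline{\hat u_j^t}$ for IPM, with zero entries where $d_j$ vanishes. Combining this with \eqref{eq:q} gives
\begin{equation}\label{eq:qform}
q_j^t=\frac{\mu_t\beta_1(a_j^t-\psi_j^t)-\Omega_j^t}{1+\mu_t\beta_1},\qquad j\ge1 .
\end{equation}

\subsubsection{$\omega$- and $z$-subproblems}
We use the mini-batch estimators \cite[(18), (31)]{BD}:
\begin{equation}\label{eq:sgd}
\begin{aligned}
\tilde G_\omega^t&=\frac{c_\omega}b\sum_{j\in n^t}\nabla_\omega\cL_{\mu_t}^{(j)},\\
(\tilde G_z^t)_i&=\frac1{|n^t\cap N_i|}\sum_{j\in n^t\cap N_i}\Big(\nabla_z\cL_{\mu_t}^{(j)}+\frac1{|N_i|}\nabla_z\cL_{\mu_t}^{(0)}\Big)_i .
\end{aligned}
\end{equation}
An empty average is zero. The first estimator is evaluated at $(u^{t+1},\omega^t,z^t,\Omega^t)$ and the second at $(u^{t+1},\omega^{t+1},z^t,\Omega^t)$. The constant $c_\omega>0$ is the ratio of the probe step to the object step.

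Both estimators have the form $\sum_jW_j^t\nabla_x\cL_{\mu_t}^{(j)}$. The weights $W_j^t$ are bounded nonnegative diagonal matrices that depend only on $n^t$ and vanish for $j\notin n^t\cup\{0\}$. Let $W$ be the positive diagonal matrix with entries $c_\omega/N$ for the probe and $\mathbb P(n^t\cap N_i\ne\emptyset)/|N_i|$ for pixel $i$. The scans in $N_i$ are exchangeable, and the other scans contribute nothing at pixel $i$. Hence, for fixed $x$ and $q$,
\begin{equation}\label{eq:mean}
\mathbb E\sum_{j=0}^NW_j^t\cA_j'(x)^*q_j=W\cA'(x)^*q .
\end{equation}

\begin{algorithm}[t]
\caption{Stochastic ADMM for \eqref{eq:model}}\label{alg}
\textbf{Input:} $x^0\in\cC$, $u^0$, $\Omega^0$; deterministic steps $\delta_t>0$ and factors $\mu_t\ge1$.
\begin{algorithmic}[1]
\FOR{$t=0,1,\dots$}
\STATE Draw $n^t$. Set $u_j^{t+1}=\hat u_j^t$ for $j\in n^t\cup\{0\}$, and $u_j^{t+1}=u_j^t$ otherwise.
\STATE (Restart test, if enabled.) If $g_j(u_j^{t+1})>F(x^0)+1$ for some $j\in n^t$, set $(u^{t+1},x^{t+1},\Omega^{t+1})=(\cA(x^0),x^0,0)$ and go to iteration $t+1$.
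\STATE Put $f^t=\mu_t(x^t-\Pi_\cC x^t)$. Update the probe, if unknown, and then the object by
\[x^{t+1}=\Pi_{2\cC}\big(x^t-\delta_t(\tilde G^t+f^t)\big).\]
\STATE Set $\Omega_j^{t+1}=\Omega_j^t+\sigma_j(u_j^{t+1}-\cA_j(x^{t+1}))$ for $j\in n^t\cup\{0\}$, and $\Omega_j^{t+1}=\Omega_j^t$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Multiplier update}
The dual step in Algorithm \ref{alg} is not multiplied by $\mu_t$. Put $\rho_t=\beta_1/(1+\mu_t\beta_1)\in(0,1)$. If block $j$ is updated and there is no restart, then \eqref{eq:q} and \eqref{eq:qform} give
\begin{align}
\Omega_j^{t+1}&=(1-\mu_t^{-1})\Omega_j^t-\mu_t^{-1}q_j^t-\sigma_j(a_j^{t+1}-a_j^t),&&j\ge0,\label{eq:dual1}\\
\Omega_j^{t+1}&=(1-\rho_t)\Omega_j^t+\rho_t(\psi_j^t-a_j^t)-\beta_1(a_j^{t+1}-a_j^t),&&j\ge1.\label{eq:dual2}
\end{align}

We study two settings of Algorithm \ref{alg}.
\begin{description}
\item[(F) Fixed penalties.] Here $\mu_t=1$, the radii are infinite, and the restart test is disabled. This is the algorithm of \cite{BD}, with steps $\delta_z^t=\delta_t$ and $\delta_\omega^t=c_\omega\delta_t$.
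\item[(G) Growing penalties.] The radii are finite, the estimators are \eqref{eq:sgd}, and $F(x^0)<\infty$, which always holds for AGM. The restart test is enabled for IPM only. The schedules are
\begin{equation}\label{eq:sched}
\delta_t\asymp t^{-\gamma},\qquad\mu_t=(t+1)^\kappa,\qquad\gamma\le1,\qquad1-\tfrac\gamma2<\kappa<3\gamma-2 .
\end{equation}
For example, $\kappa=\frac47$ is admissible for every $\gamma\in(\frac67,1]$.
\end{description}

\section{Convergence Analysis}\label{sec:conv}

A \emph{KKT point} is a triple $(u,x,\Omega)$ with $x\in\cC$ and
\begin{equation}\label{eq:kkt}
u=\cA(x),\qquad-\Omega\in\partial g(u),\qquad\cA'(x)^*\Omega\in\mathcal N_\cC(x).
\end{equation}
For infinite radii, \eqref{eq:kkt} implies the conditions \cite[(34a)--(34f)]{BD}. The KKT point is \emph{proximal} if, for some $C$,
\[
g(u')\ge g(u)-\ip\Omega{u'-u}-C\|u'-u\|^2\quad\text{for all $u'$ near }u .
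\]
At such a point, $F$ has no feasible direction of first-order descent. We call $Z=(u,x)$ \emph{stationary} if some multiplier makes it a KKT point, and \emph{proximally stationary} if some multiplier makes it a proximal KKT point. Throughout, $\tau_t=1+\sum_{s<t}\delta_s$.

For setting (F) we use the following assumption.

\begin{assumption}\label{ass}
The steps satisfy $\sum_t\delta_t=\infty$ and $\sum_t\delta_t^2<\infty$, and one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The estimators are \eqref{eq:sgd}.
\item Conditionally on everything computed before it, each of $\tilde G_\omega^t/c_\omega$ and $\tilde G_z^t$ is unbiased for the corresponding partial gradient of $\cL_1$. Its conditional second moment is at most a constant times $1+|\cL_1|+\|\nabla_x\cL_1\|^2$, evaluated at the current point. In this case $W$ denotes the diagonal matrix with entries $c_\omega$ for the probe and $1$ for the object.
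\end{enumerate}
\end{assumption}

\begin{remark}
Case (b) covers \cite[Assumption 3.1]{BD}. It does not contain case (a), because the estimators \eqref{eq:sgd} are rescaled pixel by pixel and reuse the batch that produced $u^{t+1}$.
\end{remark}

Three preliminary results lead to the theorems. Lemma \ref{lem:bdd} bounds the iterates in setting (F), and Lemma \ref{lem:red} rewrites that setting as an inexact stochastic subgradient method. Proposition \ref{prop:G} provides a descent inequality in setting (G). The proofs are in Appendix \ref{app}.

\begin{lemma}\label{lem:bdd}
Consider setting (F) under Assumption \ref{ass}.
\begin{enumerate}[label=(\alph*)]
\item If $\{x^t\}$ is bounded, then so are $\{u^t\}$, $\{\Omega^t\}$, $\{q^t\}$ and $\{g(\hat u^t)\}$.
\item Suppose that the probe is known, the estimators are \eqref{eq:sgd}, and every entry of $\sum_jS_j^\top|\omega|^2$ is positive. Then $\{x^t\}$ is bounded a.s., for all $\beta_1,\beta_2>0$.
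\end{enumerate}
\end{lemma}

Let $\iota_j(t)$ be the last iteration before $t$ at which block $j$ was updated, or $0$ if there is none. Then $\iota(t)=\min_j\iota_j(t)\to\infty$ a.s. Define
\[
\tilde q_j^t=q_j^{\iota_j(t)},\qquad
e_t=\max_{\iota(t)\le s\le t}\|\Omega^{s+1}-\Omega^s\|+\sum_{s=\iota(t)}^t\|x^{s+1}-x^s\| .
\]

\begin{lemma}\label{lem:red}
Consider setting (F) under Assumption \ref{ass}, and let $\beta=\max\{\beta_1,\beta_2\}$. There is a martingale difference sequence $\{\xi^t\}$ such that the following hold a.s.\ on the event that $\{x^t\}$ is bounded. For all large $t$,
\begin{gather}
g(u)\ge g(u^t)+\ip{\tilde q^t}{u-u^t}-\tfrac\beta2\|u-u^t\|^2\quad\text{for all }u,\label{eq:stale}\\
x^{t+1}=x^t-\delta_t\big(W\cA'(x^t)^*\tilde q^t+\xi^t+\zeta^t\big),\label{eq:recF}\\
\|\zeta^t\|+\|\Omega^t+\tilde q^t\|+\|u^t-\cA(x^t)\|+\|u^{t+1}-\cA(x^t)\|=O(e_t).\label{eq:err}
\end{gather}
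The sequence $\{\zeta^t\}$ is bounded, and $\sum_t\|x^{t+1}-x^t\|^2<\infty$. If $\Omega^{t+1}-\Omega^t\to0$, then $e_t\to0$. If $\sum_t\|\Omega^{t+1}-\Omega^t\|^p<\infty$ for a given $p\ge2$, then $\sum_te_t^p<\infty$.
\end{lemma}

In setting (G), we use
\[
\Psi_\mu(u,x,\Omega)=\cL_\mu(u,x,\Omega)+\tfrac\mu2\|W^{-1/2}(x-\Pi_\cC x)\|^2,\qquad
\Phi_t=\min_u\Psi_{\mu_t}(u,x^t,\Omega^t).
\]

\begin{proposition}\label{prop:G}
Consider setting (G), and put $G^t=\cA'(x^t)^*q^t+W^{-1}f^t$. There is a bounded martingale difference sequence $\{\xi^t\}$ such that the following hold a.s. There are finitely many restarts, the sequences $\{q^t\}$, $\{f^t\}$ and $\{\Omega^t\}$ are bounded, and for all large $t$,
\begin{gather}
\|\hat u^t-\cA(x^t)\|+\|\Omega^{t+1}-\Omega^t\|+|\Phi_t-g(\hat u^t)|=O(\mu_t^{-1}),\label{eq:resG}\\
x^{t+1}=x^t-\delta_t(WG^t+\xi^t)+O(\mu_t\delta_t^2),\label{eq:recG}\\
\Phi_{t+1}\le\Phi_t-\delta_t\ip{WG^t}{G^t}-\delta_t\ip{G^t}{\xi^t}+C(\mu_t\delta_t^2+\mu_t^{-2}).\label{eq:descG}
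\end{gather}
\end{proposition}

We now state the main results. The first concerns the unchanged algorithm.

\begin{theorem}\label{thm:F}
Consider setting (F) under Assumption \ref{ass}, with any $\beta_1,\beta_2>0$. The following hold a.s.\ on the event that $\{x^t\}$ is bounded, and hence a.s.\ in the situation of Lemma \ref{lem:bdd}(b).
\begin{enumerate}[label=(\alph*)]
\item Every accumulation point of $\{Z^t\}$ is stationary if and only if $\Omega^{t+1}-\Omega^t\to0$. In that case every accumulation point is proximally stationary, and $F(x^t)$ converges.
\item Suppose that the data $(d_j)_j$ lie outside a Lebesgue-null set, which depends only on the model. If $\Omega^{t+1}-\Omega^t\to0$, then the intensities $|\mathcal F(\omega^t\circ S_jz^t)|^2$ converge for every $j$.
\item If \eqref{eq:l2} holds, then some accumulation point of $\{(Z^t,\Omega^t)\}$ is a proximal KKT point.
\item Let $2\le p<\infty$ and $\delta_t\asymp t^{-\gamma}$ with $1-\frac1{2p}<\gamma\le1$. If $\sum_t\|\Omega^{t+1}-\Omega^t\|^p<\infty$, then $Z^t$ converges to a proximally stationary point $(u^\star,x^\star)$. Moreover, $\|x^t-x^\star\|=O(\tau_t^{-\nu})$ for some $\nu>0$.
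\end{enumerate}
\end{theorem}

The second has no hypothesis on the iterates.

\begin{theorem}\label{thm:G}
Consider setting (G), blind or nonblind, with either metric. Let the data, $\lambda>0$, $\alpha\in[0,1]$, $\beta_1,\beta_2>0$ and the batch size $b\ge1$ be arbitrary. Then a.s.\ the multipliers are bounded and satisfy \eqref{eq:l2}, and the whole sequence $Z^t$ converges to a point $(u^\star,x^\star)$. There is an accumulation point $\Omega^\star$ of $\{-q^t\}$ such that $(u^\star,x^\star,\Omega^\star)$ is a KKT point of \eqref{eq:model}. Moreover, $\|x^t-x^\star\|=O(\tau_t^{-\nu})$ for some $\nu>0$.
\end{theorem}

\begin{remark}
Theorem \ref{thm:F}(c) recovers the conclusion of \cite[Theorem 3.5]{BD}. We take the probe and object steps proportional, as in the experiments of \cite{BD}; their theorem is stated without this restriction, which is vacuous in the nonblind case. We do not claim that $\Omega^t$ converges. The exponent $\nu$ and the implied constants may depend on the run. The rate is polynomial in $t$ for $\gamma<1$ and logarithmic for $\gamma=1$.
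\end{remark}

\section{Counterexamples}\label{sec:ex}

This section explains the two main changes in setting (G). Both proofs use Euler's identity
\begin{equation}\label{eq:euler}
\ip qv=g_0(v)\quad\text{for }q\in\partial g_0(v).
\end{equation}
For Fr\'echet subgradients it follows by differentiating along the ray through $v$, and it passes to limits.

First, the blind model needs a constraint that fixes the scale. The need to normalize one factor is familiar from blind deconvolution \cite{BVG}.

\begin{proposition}\label{prop:blind}
In the blind case with infinite radii, every KKT point satisfies $g_0(\nabla z)=0$. If $\alpha<1$, its object $z$ is constant.
\end{proposition}

\begin{proof}
In the direction $(-\omega,z)$, the derivative of $\cA_j$ is zero for $j\ge1$ and is $\nabla z$ for $j=0$. So $\cA'(x)^*\Omega=0$ gives $\ip{\Omega_0}{\nabla z}=0$. Now use \eqref{eq:euler} and $g_0\ge(1-\alpha)\lambda\|\cdot\|_1$.
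\end{proof}

By Theorem \ref{thm:F}(a), a blind run with $\alpha<1$ that is bounded and satisfies \eqref{eq:l2} can therefore accumulate only at constant images.

Second, no choice of fixed penalties guarantees convergence. The obstruction is that proximal KKT points may not exist. A similar gap between stationarity notions occurs for complementarity constraints \cite{SS}.

\begin{proposition}\label{prop:fixed}
For every $\alpha\in(0,1)$ and $\lambda>0$, there is a nonblind AGM instance with $n=2$ that has the following property for all large $R_z\le\infty$. Run Algorithm \ref{alg} without restarts, with $\mu_t=1$, the estimators \eqref{eq:sgd} and $\delta_t\to0$. For all $\beta_1,\beta_2>0$, all initial points and all sequences of batches, no accumulation point of $\{(Z^t,\Omega^t)\}$ is a KKT point.
\end{proposition}

\begin{proof}
Take $m=1$, $\omega=1$, $N=4$ and $S_jz=z_j$. The four pixels form a cycle, and $\|\nabla w\|_1$ counts each edge twice. For $w\in\mathbb C^4$ with mean zero, $w_1=\frac14\sum_{i\ne1}(w_1-w_i)$, so
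\[
\|\nabla w\|_1\ge4\max_i|w_1-w_i|\ge\tfrac{16}3|w_1| .
\]
If $w_1\ne0$, equality forces $w_2=w_3=w_4\ne w_1$. Both components of $(\nabla w)_1$ are then nonzero, so $g_0(\nabla w)>(1-\alpha)\lambda\|\nabla w\|_1$. The following minimum is attained because $\alpha<1$, and hence
\[
\varsigma:=\min\Big\{g_0(\nabla w):\textstyle\sum_iw_i=0,\ |w_1|=1\Big\}>\tfrac{16}3(1-\alpha)\lambda .
\]
Take $d=(\varsigma^2,0,0,0)$ and $R_z>\varsigma$.

Consider a KKT point, and put $q_0=-\Omega_0$. There is $\theta\in\mathbb C$ with $|\theta|=1$ and
\begin{equation}\label{eq:exkkt}
0\in z-\varsigma\theta\mathbf e_1+\nabla^\top q_0+\mathcal N_\cC(z).
\end{equation}
Pairing with $z$ and using \eqref{eq:euler} gives $\|z\|\le\varsigma$, so the normal cone is trivial. Let $w$ be $z$ minus its mean. Pairing with $w$ gives
\[
\|w\|^2+g_0(\nabla w)\le\varsigma|w_1|\le g_0(\nabla w).
\]
Thus $z$ is constant, and summing the entries of \eqref{eq:exkkt} gives $z=\frac14\varsigma\theta\mathbf 1$. The first entry now yields
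\[
|(\nabla^\top q_0)_1|=\tfrac34\varsigma>4(1-\alpha)\lambda .
\]
Here $(\nabla^\top q_0)_1$ is a signed sum of four scalar entries of $q_0$. Testing with vectors that have one nonzero entry shows that every element of $\hat\partial g_0(0)$ has entries of modulus at most $(1-\alpha)\lambda$. Hence $-\Omega_0\notin\hat\partial g_0(u_0)$ at every KKT point.

Now suppose that $(Z^{t+1},\Omega^{t+1})\to(Z^\star,\Omega^\star)$ along a subsequence. Along it, $q_0^t$ and the sampled vectors $q_j^t=u_j^{t+1}-\psi_j^t$ are bounded, so $z^{t+1}-z^t\to0$. By \eqref{eq:dual1}, $q_0^t\to-\Omega_0^\star$. Passing to the limit in \eqref{eq:prox} gives $-\Omega_0^\star\in\hat\partial g_0(u_0^\star)$. So the limit is not a KKT point.
\end{proof}

On this instance, the KKT conditions of \cite{BD} differ from \eqref{eq:kkt} only at $u_1=0$, which \eqref{eq:lower} excludes once the first scan has been sampled. The iterates in setting (F) are a.s.\ bounded by Lemma \ref{lem:bdd}(b). Thus the hypothesis on the multipliers cannot simply be dropped from the analysis of the original algorithm. Theorem \ref{thm:G} does apply to this instance.

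\section{Conclusion}\label{sec:end}

For bounded runs of the stochastic ADMM of Bui and Di, vanishing multiplier increments are equivalent to stationarity of all primal accumulation points. With suitable steps, summability of any power of the increments gives convergence of the whole primal sequence. With box constraints and a growing penalty, and a restart test for IPM, the primal sequence converges a.s.\ with no assumption on the run.

We do not know whether the ranges of $\gamma$ are optimal, or when the multipliers converge. The PIE-weighted estimators of \cite{BD} are not covered, because their weights depend on the scan and \eqref{eq:mean} fails in general. We have not tested the modified algorithm numerically.

\appendix
\section{Proofs of Section \ref{sec:conv}}\label{app}

Constants $C$ may change from line to line. They may depend on the run unless stated otherwise.

We begin with four tools. Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, whose definable sets are closed under Boolean operations and projections \cite{DM}. For either metric, the set
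\[
K_L=\{u:\|u\|\le L,\ g(u)\le L\}
\]
is compact, and $g|_{K_L}$ is continuous and definable. The first lemma follows from \cite[Theorem 3.1]{BDL} by covering the compact level set $\{\varphi=c\}$ with finitely many neighborhoods.

\begin{lemma}\label{lem:loj}
Let $\varphi$ be an extended-real-valued function with compact domain and subanalytic graph, continuous on its domain. For each $c\in\mathbb R$, there are $\epsilon,C>0$ and $\vartheta\in(\frac12,1)$ such that
\[
|\varphi(y)-c|^\vartheta\le C\|y^*\|\quad\text{whenever }y^*\in\hat\partial\varphi(y)\text{ and }|\varphi(y)-c|<\epsilon .
\]
In particular, $\varphi$ takes finitely many values on $\{y:0\in\hat\partial\varphi(y)\}$.
\end{lemma}

\begin{lemma}\label{lem:mart}
Let $\{\xi^t\}$ be a martingale difference sequence, let $\{y^t\}$ be predictable, and let $c_t$ be deterministic with $\sum_tc_t^2<\infty$. Consider the event that $y^t$ and the conditional second moments of $\xi^t$ are eventually bounded. On it, a.s., $\sum_tc_t\ip{y^t}{\xi^t}$ converges and $\sum_tc_t^2\|\xi^t\|^2<\infty$.
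\end{lemma}

\begin{proof}
Multiply $\xi^t$ by the indicator that both quantities are at most $L$. The first series becomes an $L^2$-bounded martingale, and the second has finite expectation. Take the union over $L\in\mathbb N$.
\end{proof}

\begin{lemma}\label{lem:delay}
Let $p\ge1$, and let $D_s\ge0$ be determined by the end of iteration $s$. Almost surely, $\sum_sD_s^p<\infty$ implies $\sum_t\big(\sum_{s=\iota(t)}^tD_s\big)^p<\infty$.
\end{lemma}

\begin{proof}
Replacing $D_s$ by $D_s\mathbf 1\{\sum_{k\le s}D_k^p\le L\}$, we may assume $\sum_sD_s^p\le L$. Since $\sum_{k\ge1}k^{-2}<2$,
\[
\Big(\sum_{s=\iota(t)}^tD_s\Big)^p\le2^p\sum_{s\le t}(t-s+1)^{2p}D_s^p\,\mathbf 1\{\iota(t)\le s\}.
\]
If $\iota(t)\le s$, then some scan is absent from $n^{s+1},\dots,n^{t-1}$. Given the run through iteration $s$, this has probability at most $C\pi^{t-s}$, with deterministic $C$ and $\pi<1$. So the sum over $t$ of the right side has finite expectation.
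\end{proof}

\begin{lemma}\label{lem:scalar}
Let $\delta_t\to0$, $\tau_t\to\infty$, $r>1$ and $\chi_t\ge0$. Suppose that $V_t$ is bounded below, $\sum_t\tau_t^r\varepsilon_t$ converges, and
\[
V_{t+1}\le V_t-\delta_t\chi_t^2+\varepsilon_t\quad\text{for large }t .
\]
Then $V_t$ has a finite limit $V^\star$, and $\liminf_t\chi_t=0$. Suppose also that $|V_t-V^\star|\le C(\chi_t^{1/\vartheta}+\tau_t^{-r})$ for large $t$, where $\vartheta\in(\frac12,1)$. Define $\nu>0$ by $1+2\nu=\min\{r,(2\vartheta-1)^{-1}\}$. Then
\[
|V_t-V^\star|=O(\tau_t^{-1-2\nu}),\qquad\sum_{s\ge t}\delta_s\chi_s=O(\tau_t^{-\nu}).
\]
\end{lemma}

\begin{proof}
Summation by parts gives $\sum_{s\ge t}\varepsilon_s=o(\tau_t^{-r})$. The sequence $V_t+\sum_{s\ge t}\varepsilon_s$ is bounded below and eventually decreases by at least $\delta_t\chi_t^2$ per step. This proves the first claim. Let $U_t\ge0$ be this sequence minus its limit.

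Let $t_k$ be the first $t$ with $\tau_t\ge2^k$. For large $k$, the steps in the block $t_k\le t<t_{k+1}$ have sum between $2^{k-1}$ and $2^{k+1}$. So some $t$ in the block satisfies $\chi_t^2\le2^{1-k}U_{t_k}$, and
\[
U_{t_{k+1}}\le U_t\le C\big((2^{-k}U_{t_k})^{1/(2\vartheta)}+2^{-kr}\big).
\]
By the choice of $\nu$, the numbers $Y_k=2^{k(1+2\nu)}U_{t_k}$ satisfy $Y_{k+1}\le C(Y_k^{1/(2\vartheta)}+1)$. They are bounded because $2\vartheta>1$. This gives the first rate. By Cauchy--Schwarz, the sum of $\delta_t\chi_t$ over block $k$ is at most $(2^{k+1}U_{t_k})^{1/2}=O(2^{-k\nu})$. This gives the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:bdd}}
\begin{proof}
Here $\rho_t=\rho=\beta_1/(1+\beta_1)$, and \eqref{eq:lower} gives $|\psi_j^t|\le(1+\beta_1)\sqrt{d_j}$.

(a) For $j\ge1$, the update \eqref{eq:dual2} is a contraction plus a bounded term, so $\Omega_j^t$ is bounded. Then $q_j^t$ is bounded by \eqref{eq:qform}. Since $q_0^t$ is bounded, \eqref{eq:dual1} bounds $\Omega_0^t$. Now \eqref{eq:q} bounds $\hat u^t$, and hence $u^t$. Finally, \eqref{eq:lower} bounds $g(\hat u^t)$.

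(b) The maps $\cA_j$ are now linear. For $j\ge1$ put $\Gamma_j^t=\Omega_j^t+a_j^t$, and let $Y_t=1+\max_{s\le t}\max_j\|\Gamma_j^s\|$. Equations \eqref{eq:qform} and \eqref{eq:dual2} become
\begin{align}
q_j^t&=a_j^t-(1-\rho)\Gamma_j^t-\rho\psi_j^t,\notag\\
\Gamma_j^{t+1}&=\begin{cases}(1-\rho)\Gamma_j^t+\rho\psi_j^t+(1-\beta_1)(a_j^{t+1}-a_j^t),&j\in n^t,\\
\Gamma_j^t+a_j^{t+1}-a_j^t,&j\notin n^t.\end{cases}\label{eq:Gamma}
\end{align}
Since $\tilde G^t=\sum_jW_j^t\cA_j^*q_j^t$, we obtain
\[
z^{t+1}=(I-\delta_tM^t)z^t+O(\delta_tY_t),\qquad M^t=\sum_{j\ge1}W_j^tS_j^\top\operatorname{diag}(|\omega|^2)S_j .
\]
The matrices $M^t$ are independent and identically distributed. They are bounded, nonnegative and diagonal, with positive definite mean. By Lemma \ref{lem:mart}, $\sum_t\delta_t(M^t-\mathbb EM^t)$ converges a.s. Using $1-a\le e^{-a}$ on the diagonal entries, we find $c>0$ such that
\[
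\Big\|\prod_{k=s}^{t-1}(I-\delta_kM^k)\Big\|\le Ce^{-c(\tau_t-\tau_s)}\quad\text{for large $s$ and all }t\ge s .
\]
Unrolling the recursion gives $\|z^t\|\le CY_t$, and therefore $\|z^{t+1}-z^t\|\le C\delta_tY_t$.

Apply \eqref{eq:Gamma} from iteration $\iota_j(t)$ to iteration $t-1$. For large $t$, this gives
\[
\|\Gamma_j^t\|\le(1-\rho)Y_{t-1}+C+CY_{t-1}\sum_{s=\iota(t)}^t\delta_s .
\]
The last sum tends to zero by Lemma \ref{lem:delay}. Hence eventually $Y_t\le\max\{Y_{t-1},(1-\frac\rho2)Y_{t-1}+C\}$. So $Y_t$ is bounded, and so is $z^t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:red}}
\begin{proof}
Take $t$ so large that every block has been updated, and put $s=\iota_j(t)$. Then $u_j^t=\hat u_j^s$, so summing \eqref{eq:prox} over $j$ gives \eqref{eq:stale}. The multiplier update and \eqref{eq:dual1} give
\[
u_j^t-a_j^{s+1}=\sigma_j^{-1}(\Omega_j^{s+1}-\Omega_j^s),\qquad\Omega_j^t+\tilde q_j^t=-\sigma_j(a_j^{s+1}-a_j^s).
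\]
Also, either $u_j^{t+1}=u_j^t$ or $u_j^{t+1}-a_j^{t+1}=\sigma_j^{-1}(\Omega_j^{t+1}-\Omega_j^t)$. Since $\cA$ is Lipschitz on bounded sets, the last three terms in \eqref{eq:err} are $O(e_t)$. For $x=x^t$ and for $x=(\omega^{t+1},z^t)$, it follows that
\begin{equation}\label{eq:gradapprox}
\begin{aligned}
\nabla_x\cL_1^{(j)}(u_j^{t+1},x,\Omega_j^t)&=\cA_j'(x)^*\big[\sigma_j(\cA_j(x)-u_j^{t+1})-\Omega_j^t\big]\\
&=\cA_j'(x^t)^*\tilde q_j^t+O(e_t).
\end{aligned}
\end{equation}
The error in \eqref{eq:gradapprox} is also bounded, by Lemma \ref{lem:bdd}(a).

Under Assumption \ref{ass}(a), put $\xi^t=\sum_j(W_j^t-W)\cA_j'(x^t)^*\tilde q_j^t$. The vector $\tilde q^t$ is determined before $n^t$ is drawn, so $\xi^t$ has conditional mean zero by \eqref{eq:mean}. Under Assumption \ref{ass}(b), let $\xi^t$ consist of the two estimators minus their conditional means. In both cases, \eqref{eq:gradapprox} gives \eqref{eq:recF} with $\zeta^t$ bounded and $O(e_t)$.

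By Lemma \ref{lem:bdd}(a), the conditional second moments of the noise are eventually bounded. So Lemma \ref{lem:mart} applies to $\xi^t$; under Assumption \ref{ass}(b), apply it to the two half-steps separately. In particular,
\[
\sum_t\|x^{t+1}-x^t\|^2\le C\sum_t\delta_t^2(1+\|\xi^t\|^2)<\infty .
\]
The claims about $e_t$ follow from Lemma \ref{lem:delay} and $\iota(t)\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:G}}
\begin{proof}
The constants in Steps 1--3 are deterministic. We have $x^t\in2\cC$ for all $t$. By \eqref{eq:sched}, $\frac12<\kappa<\gamma$ and $2\gamma-\kappa>1$. Hence
\[
\mu_t\delta_t\to0,\qquad t\mu_t\delta_t\to\infty,\qquad\textstyle\sum_t(\mu_t\delta_t^2+\mu_t^{-2})<\infty .
\]
For IPM, call $t$ \emph{regular} if $g_j(\hat u_j^t)\le F(x^0)+1$ for all $j\ge1$. For AGM, call every $t$ regular. Regularity is determined before $n^t$ is drawn, and a regular iteration is not a restart.

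\emph{Step 1: the subgradients.} We claim that $\|q_j^t\|\le C$ if $t$ is regular, and also if $t$ is not a restart and $j\in n^t\cup\{0\}$. This is known for $j=0$. For IPM and $j\ge1$, $q_j^t$ is the gradient of $g_j$ at a point of a fixed sublevel set, so the claim holds. For AGM, $|\psi_j^t|=\sqrt{d_j}$, and \eqref{eq:dual2} gives $\|\Omega_j^{t+1}\|\le(1-\rho_t)\|\Omega_j^t\|+C$ at each update. Since $\rho_t$ decreases, induction gives $\|\Omega_j^t\|\le C/\rho_t$. The claim then follows from \eqref{eq:qform}.

\emph{Step 2: the box term and the multipliers.} Let $t$ be large and not a restart. The move $-\delta_tf^t$ multiplies the distance from each coordinate $x_i^t$ to its disk by $1-\mu_t\delta_t$. The projection $\Pi_{2\cC}$ does not increase that distance. Since $\mu_{t+1}/\mu_t\le1+\frac12\mu_t\delta_t$, we get
\[
|f_i^{t+1}|\le(1-\tfrac12\mu_t\delta_t)|f_i^t|+2\mu_t\delta_t|\tilde G_i^t| .
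\]
A restart sets $f^{t+1}=0$. So $f_i^t$ is bounded whenever $\tilde G_i^t$ is bounded over the iterations without restart. By Step 1 this holds for the probe coordinates, and therefore $\omega^{t+1}-\omega^t=O(\delta_t)$. Replacing $\omega^{t+1}$ by $\omega^t$ in the object estimator now gives
\begin{equation}\label{eq:GS}
\tilde G^t=\sum_jW_j^t\cA_j'(x^t)^*q_j^t+O(\mu_t\delta_t).
\end{equation}
Thus the object coordinates of $\tilde G^t$ are bounded too. Hence $f^t$ is bounded, and $x^{t+1}-x^t=O(\delta_t)$ when there is no restart. The distance from $x^t$ to $\cC$ is $O(\mu_t^{-1})$, so $\Pi_{2\cC}$ is inactive for large $t$.

At each update, \eqref{eq:dual1} gives $\|\Omega_j^{t+1}\|\le(1-\mu_t^{-1})\|\Omega_j^t\|+C\mu_t^{-1}$. So $\Omega^t$ is bounded. Completing the square in $\cL_{\mu_t}$ yields
\begin{equation}\label{eq:Philow}
\Phi_t\ge g(\hat u^t)-C\mu_t^{-1}\quad\text{for all }t .
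\end{equation}

\emph{Step 3: descent.} Put $\xi^t=\sum_j(W_j^t-W)\cA_j'(x^t)^*q_j^t$ for regular $t$, and $\xi^t=0$ otherwise. By \eqref{eq:mean} and Step 1, this is a bounded martingale difference sequence. Let $t$ be large and regular. Then \eqref{eq:GS} gives \eqref{eq:recG}. By \eqref{eq:q}, both $\hat u^t-\cA(x^t)$ and $\hat u^t-\cA(x^{t+1})$ are $O(\mu_t^{-1})$, which gives \eqref{eq:resG}.

The set $\cC$ is a product of disks and $W$ is diagonal. Hence the gradient of $\Psi_{\mu_t}(\hat u^t,\cdot,\Omega^t)$ at $x^t$ is $G^t$. This gradient map is $C\mu_t$-Lipschitz on $2\cC$, so
\[
\Psi_{\mu_t}(\hat u^t,x^{t+1},\Omega^t)\le\Phi_t+\ip{G^t}{x^{t+1}-x^t}+C\mu_t\delta_t^2 .
\]
Replacing $\Omega^t$ by $\Omega^{t+1}$ adds $\ip{\Omega^{t+1}-\Omega^t}{\hat u^t-\cA(x^{t+1})}=O(\mu_t^{-2})$ to the left side. Replacing $\mu_t$ by $\mu_{t+1}\le\mu_t+1$ also adds $O(\mu_t^{-2})$. The resulting value is at least $\Phi_{t+1}$. Together with \eqref{eq:recG}, this proves \eqref{eq:descG} for large regular $t$.

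\emph{Step 4: all large $t$ are regular.} Only IPM needs an argument. The series $\sum_t\delta_t\ip{G^t}{\xi^t}$ converges a.s., because $G^t$ is bounded at regular times and $\xi^t=0$ at the others. So there is a random $T$ such that the last two terms of \eqref{eq:descG}, summed over any interval beyond $T$, total at most $\frac12$. Enlarge $T$ so that Step 3 applies beyond $T$ and the error in \eqref{eq:Philow} is at most $\frac12$.

Suppose that iteration $s-1\ge T$ is a restart. Choosing $u=\cA(x^0)$ shows that $\Phi_s\le F(x^0)$. If $t\ge s$ and $s,\dots,t-1$ are regular, then \eqref{eq:descG} gives $\Phi_t\le F(x^0)+\frac12$. By \eqref{eq:Philow}, $g(\hat u^t)\le F(x^0)+1$. All $g_j$ are nonnegative, so $t$ is regular. By induction, there is no further restart.

Thus there are a.s.\ finitely many restarts. An iteration that is not regular is a restart with conditional probability at least $b/N$. By the conditional Borel--Cantelli lemma, only finitely many iterations are not regular.
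\end{proof}

\subsection{Proof of Theorem \ref{thm:F}}
\begin{proof}
The change of variables $x\mapsto W^{-1/2}x$ lets us assume $W=I$ in \eqref{eq:recF}. In this proof, $G^t=\cA'(x^t)^*\tilde q^t$. By Lemma \ref{lem:bdd}(a), it suffices to fix $L\in\mathbb N$ and work on the event that $\|x^t\|\le L-1$ for all $t$ and $\|u^t\|,\|\tilde q^t\|,g(u^t)\le L-1$ for large $t$.

\emph{A weakly convex surrogate.} We use a local version of the proximal hull \cite[Example 1.44]{RW}. Write
\[
\ell_{u,q}(u')=g(u)+\ip q{u'-u}-\tfrac\beta2\|u'-u\|^2 .
\]
Let $\Sigma$ be the compact set of pairs $(u,q)$ with $u\in K_L$, $\|q\|\le L$ and $\ell_{u,q}\le g$ on $K_L$. Put $h=\max_{(u,q)\in\Sigma}\ell_{u,q}$. Then $h$ is definable, $h+\frac\beta2\|\cdot\|^2$ is finite and convex, and $h\le g$ on $K_L$. By \eqref{eq:stale}, for large $t$ we have $(u^t,\tilde q^t)\in\Sigma$, and hence $h(u^t)=g(u^t)$.

Let $\mathbb B=\{\|x\|\le L\}$ and $H=h\circ\cA$. On $\mathbb B$, the functions $\ell_{u,q}\circ\cA$ have uniformly bounded Hessians. So $H+\frac\varrho2\|\cdot\|^2$ is convex on $\mathbb B$ for some deterministic $\varrho>0$.

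Start from $H(x)\ge\ell_{u^t,\tilde q^t}(\cA(x))$. By \eqref{eq:err}, replacing $u^t$ by $\cA(x^t)$ and $g(u^t)=h(u^t)$ by $H(x^t)$ costs $O(e_t)$. Expanding $\cA$ at $x^t$, and enlarging $\varrho$ if needed, we obtain for large $t$
\begin{equation}\label{eq:sub}
H(x)\ge H(x^t)+\ip{G^t+\zeta^t}{x-x^t}-\tfrac\varrho2\|x-x^t\|^2-Ce_t\quad\text{for all }x\in\mathbb B .
\end{equation}

Define the Moreau envelope $E(x)=\min_{x'\in\mathbb B}\{H(x')+\varrho\|x'-x\|^2\}$, with unique minimizer $\hat x$. It is definable and $C^1$, with $\nabla E(x)=2\varrho(x-\hat x)$, and
\[
E(x')\le E(x)+\ip{\nabla E(x)}{x'-x}+\varrho\|x'-x\|^2 .
\]
Put $P_t=H(x^t)-H(\hat x^t)$. Since $E(x^t)\le H(x^t)$, we have $P_t\ge\varrho\|x^t-\hat x^t\|^2$. Taking $x=\hat x^t$ in \eqref{eq:sub} therefore gives $\ip{\nabla E(x^t)}{G^t+\zeta^t}\ge\varrho P_t-Ce_t$. Hence
\begin{equation}\label{eq:Edesc}
E(x^{t+1})\le E(x^t)-\delta_t\varrho P_t+\varepsilon_t,\qquad\varrho P_t\ge\tfrac14\|\nabla E(x^t)\|^2 .
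\end{equation}
Here and below, $\varepsilon_t$ denotes a remainder of the form
\begin{equation}\label{eq:rem}
\varepsilon_t=\delta_t\ip{y^t}{\xi^t}+C\big(\delta_t^2+\|x^{t+1}-x^t\|^2\big)+C\delta_te_t,
\end{equation}
where $y^t$ is predictable and is bounded on our event.

\emph{Proof of (a).} If all accumulation points are stationary, then $u^t-\cA(x^t)\to0$ by boundedness. The multiplier update then gives $\Omega^{t+1}-\Omega^t\to0$.

Conversely, suppose that $\Omega^{t+1}-\Omega^t\to0$, so that $e_t\to0$. The first two terms of \eqref{eq:rem} form a convergent series. Adding its tail to $E(x^t)$ gives $\tilde E_t=E(x^t)+o(1)$ with
\begin{equation}\label{eq:Etilde}
\tilde E_{t+1}\le\tilde E_t-\delta_t\big(\tfrac14\|\nabla E(x^t)\|^2-Ce_t\big),\qquad\tilde E_{t+1}-\tilde E_t\to0 .
\end{equation}
By Lemma \ref{lem:loj}, $E$ has finitely many critical values on $\mathbb B$. For any other number $c$, the gradient is bounded away from zero on the part of $\mathbb B$ where $E$ is close to $c$. By \eqref{eq:Etilde}, the crossing $\tilde E_t\le c<\tilde E_{t+1}$ then occurs only finitely often. Such levels $c$ are dense, so $E(x^t)$ converges to a limit $E^\star$.

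Let $(u^\star,x^\star)$ be an accumulation point, and suppose that $\nabla E(x^\star)\ne0$. By \eqref{eq:recF} and Lemma \ref{lem:mart},
\[
\|x^t-x^s\|\le C(\tau_t-\tau_s)+o(1)\quad\text{as }s\to\infty,\text{ uniformly in }t\ge s .
\]
So after each late and close approach to $x^\star$, the norm $\|\nabla E(x^t)\|$ stays bounded away from zero while $\tau_t$ increases by a fixed amount. By \eqref{eq:Etilde}, $\tilde E_t$ drops by a fixed amount each time, which contradicts its convergence. Hence $\nabla E(x^\star)=0$.

Since $x^\star$ is interior to $\mathbb B$, this means $0\in\partial H(x^\star)$. The chain rule for a finite convex function composed with a smooth map \cite[Theorem 10.6]{RW} gives $q^\star\in\partial h(\cA(x^\star))$ with $\cA'(x^\star)^*q^\star=0$. By \eqref{eq:err}, $u^\star=\cA(x^\star)$, and by continuity $h(u^\star)=g(u^\star)$. For $u\in K_L$, we thus have
\[
g(u)\ge h(u)\ge g(u^\star)+\ip{q^\star}{u-u^\star}-\tfrac\beta2\|u-u^\star\|^2 .
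\]
The set $K_L$ is a neighborhood of $u^\star$, so $(u^\star,x^\star,-q^\star)$ is a proximal KKT point. Finally, $F$ is continuous at $x^\star$, and $F(x^\star)=H(x^\star)=E(x^\star)=E^\star$. Hence $F(x^t)\to E^\star$.

\emph{Proof of (b).} We may assume that all $M=Nm^2$ entries of the data are positive. Let $\mathsf a(x)=(|\cA_j(x)|)_{j\ge1}$. Put $(\theta,\phi)=(\sqrt d,\mathsf a)$ for AGM and $(\theta,\phi)=(d,\log\mathsf a)$ for IPM. Up to a constant,
\[
F=F_0-\ip\theta\phi,\qquad F_0(x)=g_0(\nabla z)+\tfrac12\|\mathsf a(x)\|^2 .
\]
Let $\mathcal K$ be the set of pairs $(\theta,x)$ with $\mathsf a(x)>0$ and $\phi'(x)^*\theta\in\hat\partial F_0(x)$. It is semialgebraic, because $F_0$ and $\phi'$ are. Every accumulation point satisfies $\mathsf a(x^\star)>0$ by \eqref{eq:lower}, and $0\in\hat\partial F(x^\star)$ by (a). So $(\theta,x^\star)\in\mathcal K$.

Partition $\mathcal K$ into finitely many semialgebraic $C^2$ manifolds on which $F_0$ is $C^2$. On each, the subgradient condition gives $\mathrm dF_0=\sum_k\theta_k\,\mathrm d\phi_k$, and hence $\sum_k\mathrm d\theta_k\wedge\mathrm d\phi_k=0$. So the range of the differential of $(\theta,x)\mapsto(\theta,\phi(x))$ is isotropic for the standard symplectic form on $\mathbb R^{2M}$. Its dimension is therefore at most $M$. The same rank bound holds with $\mathsf a$ in place of $\phi$.

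It follows that the semialgebraic set $\{(\theta,\mathsf a(x)):(\theta,x)\in\mathcal K\}$ has dimension at most $M$. Its fiber over $\theta$ is thus finite for all $\theta$ outside a set of dimension less than $M$. For such data, $\{\mathsf a(x^t)\}$ has finitely many accumulation points. It is bounded and its increments tend to zero, so it converges.

\emph{Proof of (c).} By Lemma \ref{lem:red}, $\sum_te_t^2<\infty$. The values $\cL^t=\cL_1(u^t,x^t,\Omega^t)$ are eventually bounded. The $u$-update does not increase $\cL_1$. By \eqref{eq:gradapprox}, the $x$-update adds $\ip{G^t}{x^{t+1}-x^t}+O(e_t^2)$. The multiplier update adds $O(e_t^2)$. Therefore
\[
\cL^{t+1}\le\cL^t-\delta_t\|G^t\|^2-\delta_t\ip{G^t}{\xi^t}+C(\delta_te_t+e_t^2).
\]
Summing gives $\sum_t\delta_t\|G^t\|^2<\infty$. Choose a subsequence along which $G^t\to0$ and $(Z^t,\Omega^t)$ converges. By \eqref{eq:stale} and \eqref{eq:err}, its limit is a proximal KKT point.

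\emph{Proof of (d).} Let $p'=p/(p-1)\le2$. The condition on $\gamma$ says that $(2\gamma-1)p'>1$. So we can fix $r>1$ with $\sum_t(\tau_t^r\delta_t)^{p'}<\infty$. Since $\sum_te_t^p<\infty$, H\"older's inequality and Lemma \ref{lem:mart} show that $\sum_t\tau_t^r\varepsilon_t$ converges for each remainder \eqref{eq:rem}.

By Lemma \ref{lem:loj}, $|E(x^t)-E^\star|\le C\|\nabla E(x^t)\|^{1/\vartheta}$ for large $t$. Applying Lemma \ref{lem:scalar} to \eqref{eq:Edesc} gives
\begin{equation}\label{eq:Erate}
E(x^t)-E^\star=O(\tau_t^{-1-2\nu}).
\end{equation}
The envelope does not directly control the motion of $x^t$, because $G^t$ need not be small. We therefore introduce an averaged sequence, used only in the proof:
\[
\bar x^0=x^0,\qquad\bar x^{t+1}=\bar x^t+\min\{1,6\varrho\delta_t\}\,w^t,\qquad w^t=x^t-\bar x^t .
\]
It stays in $\mathbb B$. For large $t$, weak convexity of $H$ gives
\begin{equation}\label{eq:av1}
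H(\bar x^{t+1})\le H(\bar x^t)+6\varrho\delta_t\big(H(x^t)-H(\bar x^t)+\tfrac\varrho2\|w^t\|^2\big).
\end{equation}
Also $w^{t+1}=(1-6\varrho\delta_t)w^t+x^{t+1}-x^t$. Expanding the square and using \eqref{eq:sub} with $x=\bar x^t$ gives
\begin{equation}\label{eq:av2}
\|w^{t+1}\|^2\le\|w^t\|^2+\delta_t\big(2H(\bar x^t)-2H(x^t)-11\varrho\|w^t\|^2\big)+\varepsilon_t .
\end{equation}
Put $Q_t=H(\bar x^t)+\varrho\|w^t\|^2-E(x^t)$, which is nonnegative by the definition of $E$. Define
\[
V_t=7E(x^t)+2H(\bar x^t)+3\varrho\|w^t\|^2=9E(x^t)+2Q_t+\varrho\|w^t\|^2 .
\]
Since $E(x^t)\ge H(\hat x^t)$, we have $H(x^t)-H(\bar x^t)\le P_t-Q_t+\varrho\|w^t\|^2$. Adding \eqref{eq:Edesc}, \eqref{eq:av1} and \eqref{eq:av2} with weights $7$, $2$ and $3\varrho$ yields
\begin{align*}
V_{t+1}-V_t&\le\delta_t\big(-7\varrho P_t+6\varrho(H(x^t)-H(\bar x^t))-27\varrho^2\|w^t\|^2\big)+\varepsilon_t\\
&\le-\delta_t\chi_t^2+\varepsilon_t,\qquad\text{where }\chi_t^2=\varrho P_t+6\varrho Q_t+21\varrho^2\|w^t\|^2 .
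\end{align*}
By Lemma \ref{lem:scalar}, $V_t$ converges and $\liminf_t\chi_t=0$. Its limit is therefore $9E^\star$. Since $\chi_t$ is bounded and $\|\nabla E(x^t)\|\le2\chi_t$,
\[
|V_t-9E^\star|\le C(\chi_t^{1/\vartheta}+\chi_t^2)\le C\chi_t^{1/\vartheta}\quad\text{for large }t .
\]
The second part of Lemma \ref{lem:scalar} gives
\[
\sum_{s\ge t}\|\bar x^{s+1}-\bar x^s\|\le C\sum_{s\ge t}\delta_s\chi_s=O(\tau_t^{-\nu}).
\]
So $\bar x^t$ converges to a point $x^\star$ at this rate. The same lemma and \eqref{eq:Erate} give $\varrho\|w^t\|^2\le V_t-9E(x^t)=O(\tau_t^{-1-2\nu})$. Hence $\|x^t-x^\star\|=O(\tau_t^{-\nu})$. By \eqref{eq:err}, $u^t\to\cA(x^\star)$, and the limit is proximally stationary by (a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:G}}
\begin{proof}
The multipliers are bounded by Proposition \ref{prop:G}, and \eqref{eq:l2} follows from \eqref{eq:resG} because $\kappa>\frac12$. The strict inequalities in \eqref{eq:sched} imply $\gamma>\frac67$ and let us fix $r\in(1,2)$ with
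\[
\sum_t\tau_t^r(\mu_t\delta_t^2+\mu_t^{-2})<\infty,\qquad\sum_t\tau_t^{2r}\delta_t^2<\infty .
\]
By \eqref{eq:descG}, \eqref{eq:Philow} and Lemma \ref{lem:mart}, the first part of Lemma \ref{lem:scalar} applies with $V_t=\Phi_t$ and $\chi_t^2=\ip{WG^t}{G^t}$. Thus $\Phi_t$ and $g(\hat u^t)$ converge to a common limit $\Phi^\star$, and $\liminf_t\|G^t\|=0$.

It remains to bound $|\Phi_t-\Phi^\star|$ in terms of $\|G^t\|$. We do this with a single function that does not depend on $\mu_t$ or $\Omega^t$. Choose $L$ with $\hat u^t\in K_L$ for large $t$. For $\eta=(\eta_1,\eta_2)$, define
\[
\mathcal T(x,\eta)=(\cA(x),x)+\|\eta\|^2\eta .
\]
Let $\varphi(x,\eta)=g(\cA(x)+\|\eta\|^2\eta_1)$ if $x\in2\cC$ and $\mathcal T(x,\eta)\in K_L\times\cC$, and let $\varphi=+\infty$ otherwise. This function satisfies the hypotheses of Lemma \ref{lem:loj}.

Let $\eta^t$ be the solution of $\mathcal T(x^t,\eta^t)=(\hat u^t,\Pi_\cC x^t)$. Then $\varphi(x^t,\eta^t)=g(\hat u^t)$. Proposition \ref{prop:G} gives $\|\eta^t\|^3=O(\mu_t^{-1})$, so
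\[
\|\eta^t\|^2=O(t^{-1/3})=O(\tau_t^{-r}).
\]
We have $q^t\in\hat\partial g(\hat u^t)$. Since $W$ is diagonal and $\cC$ is a product of disks, we also have $W^{-1}f^t\in\mathcal N_\cC(\Pi_\cC x^t)$. Fr\'echet subgradients pull back under any smooth map, and they remain subgradients when the domain is restricted. Hence
\[
\mathcal T'(x^t,\eta^t)^*(q^t,W^{-1}f^t)=\big(G^t,\,O(\|\eta^t\|^2)\big)\in\hat\partial\varphi(x^t,\eta^t).
\]
Lemma \ref{lem:loj} with $c=\Phi^\star$ and \eqref{eq:resG} now give
\[
|\Phi_t-\Phi^\star|\le C\big(\|G^t\|^{1/\vartheta}+\tau_t^{-r}\big)\quad\text{for large }t .
\]
By Lemma \ref{lem:scalar}, $\sum_{s\ge t}\delta_s\|G^s\|=O(\tau_t^{-\nu})$. By the choice of $r$, Lemma \ref{lem:mart} and summation by parts, the tails of $\sum_s\delta_s\xi^s$ and $\sum_s\mu_s\delta_s^2$ are $O(\tau_t^{-r})$. Summing \eqref{eq:recG} shows that $x^t$ converges to a point $x^\star$ and that $\|x^t-x^\star\|=O(\tau_t^{-\nu})$.

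Since $f^t$ is bounded and $\mu_t\to\infty$, we have $x^\star\in\cC$. By \eqref{eq:resG}, $\hat u^t\to u^\star:=\cA(x^\star)$. Every block is updated infinitely often, so $u^t\to u^\star$ as well.

Finally, choose a subsequence along which $G^t\to0$ and $q^t\to-\Omega^\star$. Since $g$ is continuous on $K_L$, the definition of the limiting subdifferential gives $-\Omega^\star\in\partial g(u^\star)$. Along the same subsequence,
\[
W^{-1}f^t=G^t-\cA'(x^t)^*q^t\to\cA'(x^\star)^*\Omega^\star .
\]
The graph of $\mathcal N_\cC$ is closed, so this limit lies in $\mathcal N_\cC(x^\star)$. This proves \eqref{eq:kkt}.
\end{proof}

\end{document}
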